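# A short proof of the optimality of incremental compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental compression describes a string by repeatedly splitting off a shortest feature and keeping a residual. Franz, Antonenko and Soletskyi proved that a run of $s$ steps on an $n$-bit string attains its Kolmogorov complexity up to $O(s\log n)$. We give an elementary proof consisting of one search program and two telescoping sums. It uses neither the symmetry of information nor a counting argument, and it gives the smaller error $O(s+\log n)$. Two short supplements reduce the error to $O(s)$ under the original stopping rule, and from $O(\log^2 n)$ to $O(\log n)$ when residuals must shrink by a fixed rational factor.

## 1. Introduction

Learning from data is closely tied to describing the data briefly. The ideal description length of a string $x$ is its Kolmogorov complexity $K(x)$ [5]. Its definition asks for a single shortest program, whereas descriptions are usually built by removing one regularity after another. It is natural to ask how much is lost by working in stages.

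Franz, Antonenko and Soletskyi [4], extending and correcting a conference paper by Franz [3], answered this question for a greedy scheme. It writes $x=f_1(f_2(\cdots f_s(r_s)))$, where each $f_i$ is a shortest program achieving any compression at its stage. Their main theorem [4, Theorem 3.6] states that

$$K(x)=\sum_{i=1}^s l(f_i)+K(r_s)+O(s\log l(x)),\tag{1}$$

where $l$ denotes length. Their proof, the only one we know of, analyzes the information content of a single step. It shows that shortest features are incompressible, that there are only polynomially many of them, that they are almost independent of their residuals, and that feature and residual contain little information beyond $x$. Both the count and the independence rely on the Kolmogorov–Levin symmetry of information.

The contributions of this paper are the following.

- We prove (1) without any of these intermediate results, and with the error $O(s+\log l(x))$ (Theorem 3.1).
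- We adapt the argument to the $b$-features of [4] and obtain a description of length $K(x)+O(\log l(x))$ (Theorem 3.2).
- We show that the shortest features of all compressible strings have bounded length. This reduces the error in (1) to $O(s)$ (Theorem 3.3 and Corollary 3.1).

Chapter 2 explains the idea and fixes the definitions. The whole proof of (1) is in Chapters 3.1 and 3.2, and the rest of Chapter 3 contains the supplements. Chapter 4 identifies the ingredients taken from earlier work.

## 2. Main idea, definitions and basic properties

### 2.1. Main idea

We cut the run at the first residual whose length exceeds its complexity by at most a certain constant.

Before the cut, a fixed interpreter is available as a feature. The shortest feature therefore has bounded length, and a step wastes only a bounded number of bits.

At the cut, writing out the residual literally is already an almost optimal way to describe it. By definition, every later step makes the total description shorter, so these steps need no further analysis.

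### 2.2. Preliminaries

Strings are binary, $\epsilon$ is the empty string, and the numbers $0,1,2,\ldots$ are identified with the strings $\epsilon,0,1,\ldots$. Put $\bar y=1^{l(y)}0y$, $E_2(y)=\overline{l(y)}\,y$ and $\langle y,z\rangle=\bar yz$. Inside $O$-terms, $\log n$ means $\log_2(n+2)$.

As in [4], we fix an enumeration $T_0,T_1,\ldots$ of the prefix Turing machines and the universal machine $U(\langle y,\langle i,q\rangle\rangle)=T_i(\langle y,q\rangle)$. We write $f(y)=U(\langle y,f\rangle)$ for the output of the program $f$ on input $y$, and set

$$K(x)=\min\{l(p):p(\epsilon)=x\}.$$

Programs are self-delimiting: running $f$ on a known input reveals where $f$ ends. A string $x$ is *compressible* if $K(x)<l(x)$, and *incompressible* otherwise. Implied constants never depend on $x$, on $s$, or on how ties are broken.

### 2.3. Definitions

The following notions are those of [4].

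**Definition 2.1.** A program $f$ is a **feature** of $x$ with **residual** $r$ if $f(r)=x$ and the **compression condition**

$$l(f)+l(r)<l(x)\tag{2}$$

holds. A **descriptive map** of $x$ given $f$ is a program $f'$ such that $f'(x)$ is such a residual. A **compression step** on $x$ chooses a shortest feature $f$, then a shortest descriptive map $f'$ given $f$, and returns $r=f'(x)$.

**Definition 2.2.** A **run** on $x$ is a sequence $r_0=x,r_1,\ldots,r_s$ in which $r_s$ is incompressible and each $r_i$ arises from $r_{i-1}$ by a compression step with feature $f_i$. Its output is

$$D_s=E_2(s)\,E_2(r_s)\,f_s\cdots f_1.$$

The scheme of [4] stops at the first incompressible residual. Definition 2.2 includes this rule and also permits stopping later. Runs always exist, because lengths decrease at every step and a shortest program of a compressible string is a feature of it with residual $\epsilon$.

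### 2.4. Basic properties

We need two inequalities about $K$:

$$K(g(y))\le K(y)+l(g)+O(1)\qquad\text{whenever } g(y)\text{ is defined},\tag{3}$$

$$K(y)\le l(y)+O(\log l(y)).\tag{4}$$

For (3), read and run a shortest program for $y$, then read $g$ and run it on the result. For (4), decode $E_2(y)$.

We also fix an interpreter, that is, a program $u$ with $u(p)=p(\epsilon)$ for all $p$, and put $C=l(u)$. Taking a shortest program for $x$ as the residual, we see that

$$K(x)+C<l(x)\quad\Longrightarrow\quad u\text{ is a feature of }x.\tag{5}$$

## 3. Incremental compression

### 3.1. A single compression step

A short feature can be inverted by a short search program, so a step that uses it adds little complexity.

**Lemma 3.1.** *Fix a constant $c$. Every compression step on a string $x$ with $l(f)\le c$ satisfies $l(f')=O(1)$ and*

$$l(f)+K(r)\le K(x)+O(1).$$

*Proof.* Let $g$ be the following program. On input $x$, it runs $f(y)$ in parallel for all $y$ with $l(f)+l(y)<l(x)$, and outputs the first $y$ found with $f(y)=x$. The search succeeds because $f$ is a feature of $x$. Hence $g$ is a descriptive map of $x$ given $f$.

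We can write $g$ as a fixed string followed by $\bar f$. Since $f'$ is a shortest descriptive map, $l(f')\le l(g)\le 2c+O(1)$. Applying (3) to $r=f'(x)$ gives $K(r)\le K(x)+O(1)$, and we add $l(f)\le c$. ∎

The string $g(x)$ need not equal $r$. The program $g$ serves only to bound the length of $f'$.

### 3.2. The compression scheme

**Theorem 3.1 (Optimality of incremental compression).** *Every run on a string $x$ satisfies*

$$K(x)=\sum_{i=1}^s l(f_i)+K(r_s)+O(s+\log l(x)).$$

*Moreover, a fixed algorithm recovers $x$ from $D_s$, and $l(D_s)=K(x)+O(s+\log l(x))$.*

*Proof.* Write $L_j=\sum_{i=1}^j l(f_i)$. Let $t$ be the least index with $l(r_t)\le K(r_t)+C$. It exists because $r_s$ is incompressible.

For $1\le i\le t$, the interpreter $u$ is a feature of $r_{i-1}$ by (5), so $l(f_i)\le C$. Lemma 3.1 gives $l(f_i)+K(r_i)\le K(r_{i-1})+O(1)$. Summing over these $i$,

$$L_t+K(r_t)\le K(x)+O(t).\tag{6}$$

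For $t<i\le s$ we sum the compression conditions $l(f_i)+l(r_i)<l(r_{i-1})$ instead, and obtain

$$L_s+l(r_s)\le L_t+l(r_t)\le L_t+K(r_t)+C.\tag{7}$$

Now apply (3) to each equation $r_{i-1}=f_i(r_i)$, then (4) to $r_s$, and finally (7) and (6):

$$\begin{aligned}
K(x)-O(s)&\le L_s+K(r_s)\\
&\le L_s+l(r_s)+O(\log l(x))\\
&\le K(x)+O(s+\log l(x)).
\end{aligned}\tag{8}$$

This proves the first claim. Since $s\le l(x)$, we have $l(D_s)=L_s+l(r_s)+O(\log l(x))$, so (8) also gives the length of $D_s$.

To decode $D_s$, read $s$ and $r_s$. For $i=s,\ldots,1$, run $U$ on $\bar r_i$ followed by the unread bits. It consumes exactly $f_i$ and outputs $r_{i-1}$. The last output is $x$. ∎

For $s\ge1$ we have $s+\log l(x)\le 2s\log l(x)$, and for $s=0$ equation (1) holds with no error. This completes the proof of (1).

**Remark 3.1.** The use of shortest descriptive maps, which is part of the scheme in [4], cannot be dropped. Suppose the enumeration begins with $T_0(\langle y,\epsilon\rangle)=0^{l(y)+2}$. Then the one-bit program $\langle0,\epsilon\rangle$ is a shortest feature of $0^n$, and every string of length $n-2$ is a residual. Choosing an incompressible one would violate (1) with $s=1$.

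### 3.3. The number of compression steps

The term linear in $s$ is in general unavoidable.

**Remark 3.2.** Suppose the enumeration begins with $T_0(\langle y,\epsilon\rangle)=00y$. For $m\ge2$, the one-bit program $\langle0,\epsilon\rangle$ is the only shortest feature of $0^m$, and its only residual is $0^{m-2}$. Since $0^m$ is compressible for all large $m$, a run on $0^n$ has $L_s=s=n/2-O(1)$, whereas $K(0^n)=O(\log n)$.

To keep $s$ small, [4] fixes $b>1$ and adds the requirement $l(r)\le l(x)/b$ to (2). Making this change throughout Definitions 2.1 and 2.2 defines **$b$-features**, **$b$-residuals** and **$b$-runs**. The following lemma takes the place of (5).

**Lemma 3.2.** *There is a constant $C'$ such that every shortest $b$-feature $f$ of a string $x$, with any $b$-residual $r$, satisfies*

$$l(f)\le C'\qquad\text{or}\qquad l(f)+l(r)\le K(x)+C'.$$

*Proof.* There is a string $v$ such that $(vq)(y)=(yq)(\epsilon)$ whenever the right side is defined. Its machine simulates $U$, supplying as program bits first those of $y$ and then, on demand, those of $q$. Put $C'=l(v)$, and suppose the second alternative fails.

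Split a shortest program for $x$ as $yq$ with $l(y)=\min\{l(r),K(x)\}$. Then $(vq)(y)=x$, $l(y)\le l(x)/b$, and

$$l(vq)+l(y)=K(x)+C'<l(f)+l(r)<l(x).$$

Thus $vq$ is a $b$-feature of $x$, and so $l(f)\le l(vq)$. The displayed inequality now forces $l(y)<l(r)$. Hence $l(y)=K(x)$ and $q=\epsilon$, which gives $l(f)\le C'$. ∎

**Theorem 3.2.** *Fix a rational $b>1$. Every $b$-run on $x$ satisfies*

$$K(x)=\sum_{i=1}^s l(f_i)+K(r_s)+O(\log l(x)),\qquad l(D_s)=K(x)+O(\log l(x)).$$

*For an arbitrary real $b>1$, every $b$-run satisfies (1).*

*Proof.* For rational $b$, Lemma 3.1 holds with the same proof once the search is restricted to $l(y)\le l(x)/b$. Let $t\le s$ be the largest index such that $f_1,\ldots,f_t$ all have length at most $C'$. Then (6) follows as before.

If $t=s$, then $l(r_s)\le K(r_t)$ by incompressibility. If $t<s$, Lemma 3.2 gives $l(f_{t+1})+l(r_{t+1})\le K(r_t)+C'$, and we add the compression conditions of the later steps. In both cases

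$$L_s+l(r_s)\le L_t+K(r_t)+C'.$$

This replaces (7), so (8) holds. If $s\ge1$, then $1\le l(r_{s-1})\le l(x)/b^{s-1}$. Hence $s=O(\log l(x))$, and both estimates follow.

For real $b$, write the integer $\lfloor l(r_{i-1})/b\rfloor$ into the search program of step $i$. This costs $O(\log l(x))$ bits, so the error in (6) becomes $O(t\log l(x))$, and (1) follows. ∎

### 3.4. A special case: stopping at the first incompressible residual

Under the stopping rule of [4], every step acts on a compressible string. A short count shows that long features then never occur.

**Theorem 3.3 (Bounded features).** *There is a constant $c$ such that every compressible string has a feature of length at most $c$.*

*Proof.* Let $A_n=\{z:K(z)<n\}$. These sets are computably enumerable uniformly in $n$. Shortest programs form a prefix-free set, so Kraft's inequality gives

$$\sum_n |A_n|\,2^{-n}=\sum_z\sum_{n>K(z)}2^{-n}=\sum_z2^{-K(z)}\le1.$$

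In particular, $|A_n|\,2^{-n}\to0$.

Let $g_d$ be the program which, on input $r$, reads $r$ as a binary numeral $j$ (leading zeros allowed) and outputs element number $j$ of $A_{l(r)+d}$. Here the elements are enumerated without repetition and numbered from $0$. Since $l(g_d)=O(\log d)$, we can fix $d$ with $l(g_d)<d$. Then fix $c>d$ such that $|A_n|\le2^{n-d}$ for all $n\ge c$.

Let $x$ be compressible and of length $n$, so that $x\in A_n$. If $n\ge c$, then $x=g_d(r)$ for some $r$ of length $n-d$, and $g_d$ is a feature of $x$ of length less than $c$. If $n<c$, a shortest program for $x$ is a feature of length less than $c$. ∎

**Corollary 3.1.** *In a run that stops at the first incompressible residual, all features and descriptive maps have length $O(1)$, and*

$$K(x)=\sum_{i=1}^s l(f_i)+K(r_s)+O(s).$$

*Proof.* By Theorem 3.3, Lemma 3.1 applies to every step, so (6) holds with $t=s$. The reverse inequality is the first line of (8). ∎

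Since the features have bounded length, the algorithmic information in any one of them about another is $O(1)$. The pairwise orthogonality of features [4, Theorem 3.5] is therefore immediate for this scheme.

### 3.5. Comparison of the bounds

With $n=l(x)$, the results compare as follows.

| Quantity | Bound in [4] | Bound here |
|---|---|---|
| Error in (1), original stopping rule | $O(s\log n)$ | $O(s)$ |
| $l(D_s)-K(x)$, plain scheme | $O(n\log n)$ | $O(s+\log n)$ |
| $l(D_s)-K(x)$, $b$-features with rational $b>1$ | $O(\log^2n)$ | $O(\log n)$ |

## 4. Discussion

### 4.1. Relationship to the original proof

Several ingredients come from [4]. The interpreter $u$ is the universal feature of its Lemma 2.2, and the threshold in (5) appears in the proof of its Theorem 3.2. Our Lemma 3.1 is essentially its Theorem 3.8, which is proved there after the main theorem in order to treat well-compressible strings. Its Chapter 3.6 notes that steps above the threshold have constant overhead.

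What we add is the observation (7): once the threshold is reached, the compression condition alone controls the entire remainder of the run. The easy special case therefore suffices for the general theorem. This removes Lemmas 3.1–3.3, Theorems 3.1–3.4 and Corollary 3.1 of [4] from the proof, together with the symmetry of information.

The supplements also reuse known devices. Placing a chosen machine first in the enumeration follows [4, Remark 3.1], where the example is credited to Miyabe. A shortest program is split between feature and residual in the proof of [4, Lemma 3.5], and a padded index serves as a residual in [4, Theorem 5.2]. The estimate $|A_n|=o(2^n)$ is a weak form of Chaitin's counting theorem [2].

### 4.2. Relationship to two-part codes

It is well known in algorithmic statistics that, if partial computable functions are admitted as models, a universal interpreter gives an optimal two-part code for every string. This is why Vitányi [6] requires models to be total. Bloem, de Rooij and Adriaans [1] examine related difficulties in separating structure from noise. Features may be partial, and both (5) and Theorem 3.3 are instances of the same effect. In particular, Corollary 3.1 gives $K(r_s)=K(x)+O(s)$, so in a run with few steps almost all the information stays in the last residual.

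## 5. Conclusions

The optimality of incremental compression follows from two facts. Steps on a string that is compressible by more than a constant use bounded features and waste a bounded number of bits. Once a residual is almost incompressible, further steps can only shorten a description that is already almost optimal. Adding up the two phases proves the theorem of [4] with a smaller error term.
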